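\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\bsmat}{\left[\begin{smallmatrix}}
\newcommand{\esmat}{\end{smallmatrix}\right]}

\title{Short Proofs for Inverse Eigenvalue Problems of Quadratic Palindromic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai and Qian characterized the systems
$Q(\lambda)=\lambda^2A_1^{\star}+\lambda A_0+\epsilon A_1$, with $A_0^{\star}=\epsilon A_0$ and $A_1$ nonsingular, that have prescribed eigenpairs. We give a simpler proof. For complete eigendata, one Wronskian identity yields both necessity and sufficiency, including the symmetry of $A_0$. The criterion for partial eigendata and the no-spillover updating formulas follow, under the original assumptions of spectral pairing and separation. The joint block diagonalization theorem, for eigenvalues of geometric multiplicity one, is reduced to a commutation relation. We also show that an auxiliary dimension bound of Cai and Qian can fail for defective eigenvalues, and we prove it for simple ones.
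\end{abstract}

\section{Introduction}

The object of this paper is the quadratic $\star$-(anti)-palindromic system
\begin{equation}\label{pal}
Q(\lambda)=\lambda^2A_1^{\star}+\lambda A_0+\epsilon A_1,\qquad A_0^{\star}=\epsilon A_0 .
\end{equation}
Here $A_1,A_0\in\mathbb{C}^{n\times n}$, the sign $\epsilon$ is $1$ (palindromic) or $-1$ (anti-palindromic), and $\star$ is the transpose $\top$ or the conjugate transpose $*$. We call $Q$ \emph{regular} if $A_1$ is nonsingular. The $2n$ eigenvalues of a regular system, that is, the zeros of $\det Q$, are nonzero and are permuted by $\lambda\mapsto1/\lambda^{\star}$. See \cite{MMMM} for background and applications.

The inverse eigenvalue problem IEP-QP($k$) asks for a system \eqref{pal} with $k$ prescribed eigenpairs. For real symmetric systems, Chu and Xu \cite{ChuXu} expressed the coefficients through a standard pair \cite{GLR} and a parameter matrix. Al-Ammari and Tisseur \cite{AT} developed a theory of standard triples for structured polynomials of any degree. Building on these works, Cai and Qian \cite{CQ} characterized the regular solutions of IEP-QP($k$). We take this characterization as their main theorem. It consists of \cite[Theorems 2.1 and 3.1]{CQ} for $k=2n$ and of \cite[Theorem 3.4]{CQ} for $k<2n$. In the second case the prescribed eigenvalues are assumed to be paired, and to be disjoint from the remaining ones.

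For $k=2n$, necessity is proved in \cite{CQ} through a symplectic-type linearization. Sufficiency is a separate calculation, which does not check that the formula for $A_1$ is defined or that $A_0^{\star}=\epsilon A_0$. Zhao, Wang and Ma \cite[Theorem 2.2]{ZWM} noted the missing symmetry and gave a complete proof. Their sufficiency argument establishes two block factorizations of order $2n$, derives two quadratic matrix equations from them, and compares these.

We obtain both directions from the four-term identity \eqref{green}. Read from right to left, it is the classical conservation of the Wronskian of a three-term recurrence; see, for example, \cite[Section 3]{SB}. Our observation is that, read from left to right, it produces $A_0$, the symmetry of $A_0$ and the eigenvalue equation at once. The passage to $k<2n$ follows the plan of \cite{CQ}. We normalize the unknown part of the standard pair at the outset, so that the solvability conditions can be read off.

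When the solution with $2n$ prescribed eigenpairs is not unique, the solutions may decouple. This was shown for symmetric systems in \cite{CaiXu}. For palindromic systems whose eigenvalues have geometric multiplicity one it is \cite[Theorem 3.2]{CQ}. The proof there uses a palindromic Jordan form, the block structure of the parameter matrices, a lemma on Toeplitz quotients, and a simultaneous permutation of all these data. We replace these steps by the fact that two matrices commuting with a nonderogatory matrix commute with each other. The final step, splitting by a Sylvester equation, is the one used by Cai and Liu \cite[Lemma 2.3]{CL}.

The no-spillover model updating problem MUP-QP asks to change some eigenvalues while keeping all other eigenpairs; see \cite{CQ,ZWM}. We include the short deduction of \cite[Theorem 4.1]{CQ}, whose idea is unchanged.

Our theorems are numbered as in \cite{CQ}, and the proofs quote only textbook linear algebra. Two statements need comment. The lower bound in the auxiliary result \cite[Theorem 3.3]{CQ} is false as stated, and we prove it for simple eigenvalues; nothing else depends on it. In Theorem~\ref{thm:iepk} we write out the disjointness condition, which \cite{CQ} imposes as a standing assumption before the theorem.

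Section~\ref{sec:pre} contains the identity and the spectral decomposition. Sections~\ref{sec:iep} and~\ref{sec:mup} treat IEP-QP($k$) and MUP-QP. Section~\ref{sec:ex} gives two examples that justify the comments just made, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\lambda(B)$ for the spectrum of $B$. All matrices named $T$, with or without indices or accents, are square and nonsingular.

\subsection{Spectral decomposition}

For $(X,T)\in\mathbb{C}^{n\times k}\times\mathbb{C}^{k\times k}$ let $W=W(X,T)=\bsmat X\\-XT^{-1}\esmat$. We call $(X,T)$ an \emph{invariant pair} of $Q$ if $W$ has full column rank and
\begin{equation}\label{pair}
A_1^{\star}XT^2+A_0XT+\epsilon A_1X=0,
\end{equation}
and a \emph{standard pair} if moreover $k=2n$. Following \cite{CQ}, put
\[
\mathbb{S}_T=\{S:\ S^{\star}=-\epsilon S,\ TST^{\star}=S\},\qquad
\mathbb{S}_{(X,T)}=\{S\in\mathbb{S}_T:\ XSX^{\star}=0\}.
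\]

Given only $X$, $T$ and $A_1$, define
\begin{align}
H=H(X,T)&=W^{\star}\begin{bmatrix}0&-\epsilon A_1\\A_1^{\star}&0\end{bmatrix}W
=\epsilon X^{\star}A_1XT^{-1}-T^{-\star}X^{\star}A_1^{\star}X,\label{H}\\
N&=A_1^{\star}XT+\epsilon A_1XT^{-1}.\notag
\end{align}
Then $H^{\star}=-\epsilon H$, and \eqref{pair} says that $N=-A_0X$. The basic identity is
\begin{equation}\label{green}
H-T^{\star}HT=X^{\star}N-\epsilon N^{\star}X .
\end{equation}
Indeed, both sides expand to
\[
X^{\star}A_1^{\star}XT+\epsilon X^{\star}A_1XT^{-1}-\epsilon T^{\star}X^{\star}A_1X-T^{-\star}X^{\star}A_1^{\star}X .
\]

Now let $k=2n$. For $S\in\mathbb{S}_T$ write $M_j=XT^{-j}SX^{\star}$. The two relations defining $\mathbb{S}_T$ give
\begin{equation}\label{wsw}
WSW^{\star}=\begin{bmatrix}M_0&\epsilon M_1^{\star}\\-M_1&M_0\end{bmatrix}.
\end{equation}
This block product is also used in \cite{CQ}, and a variant of it in \cite{ZWM}. For $S\in\mathbb{S}_{(X,T)}$ we have $M_0=0$, and therefore
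\begin{equation}\label{nonsing}
M_1\text{ is nonsingular}\iff W\text{ and }S\text{ are nonsingular}.
\end{equation}
If $W$ and $A_1$ are nonsingular, then $WH^{-1}W^{\star}=\bsmat0&A_1^{-\star}\\-\epsilon A_1^{-1}&0\esmat$ by \eqref{H}. Comparison with \eqref{wsw} shows that, for $S\in\mathbb{S}_T$,
\begin{equation}\label{dict}
S=H^{-1}\iff M_0=0\ \text{ and }\ M_1=\epsilon A_1^{-1}.
\end{equation}

\begin{Theorem}\label{thm:sp}
If $(X,T)$ is a standard pair of a regular system \eqref{pal}, then the parameter matrix $S=H^{-1}$ belongs to $\mathbb{S}_{(X,T)}$, and
\begin{equation}\label{a1a0}
A_1=\epsilon(XT^{-1}SX^{\star})^{-1},\qquad A_0=-A_1XT^{-2}SX^{\star}A_1 .
\end{equation}
\end{Theorem}

\begin{proof}
Since $N=-A_0X$ and $A_0^{\star}=\epsilon A_0$, the right side of \eqref{green} vanishes. Thus $H=T^{\star}HT$, and so $S\in\mathbb{S}_T$. Now \eqref{dict} gives $M_0=0$ and the formula for $A_1$. Multiplying $N=-A_0X$ on the right by $T^{-1}SX^{\star}$ gives $\epsilon A_1M_2=-\epsilon A_0A_1^{-1}$, which is the formula for $A_0$.
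\end{proof}

\subsection{Three standard facts}

The following can be found in \cite{HJ}. None of them is needed for Theorems~\ref{thm:sp} and~\ref{thm:iep2n}.
\begin{enumerate}
\item[(F1)] If $BV=VC$ with $B,C$ square and $\lambda(B)\cap\lambda(C)=\emptyset$, then $V=0$.
\item[(F2)] If $B$ is \emph{nonderogatory}, that is, all its eigenvalues have geometric multiplicity one, then every matrix commuting with $B$ is a polynomial in $B$.
\item[(F3)] If $B^{\star}=-\epsilon B$, then $B=Y\Delta Y^{\star}$ with $Y$ nonsingular and $\Delta$ as below. Here $r$ is the rank of $B$, and $(p,q)$ is the \emph{inertia}: the numbers of positive and negative eigenvalues of the Hermitian matrix $\sqrt{-\epsilon}\,B$.
\[
\begin{array}{c|ll}
&\epsilon=1&\epsilon=-1\\ \hline
\star=*&\Delta_{p,q}=\diag(\imath I_q,-\imath I_p,0)&\Delta_{p,q}=\diag(I_p,-I_q,0)\\[2pt]
\star=\top&\Delta_r=\diag\big(\bsmat0&I_{r/2}\\-I_{r/2}&0\esmat,0\big)&\Delta_r=\diag(I_r,0)
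\end{array}
\]
As in \cite{CQ}, we call this a \emph{$\star$-factorization} of $B$.
\end{enumerate}

\subsection{Completing an invariant pair}

Let $(X_1,T_1)$ be an invariant pair of order $k$ of a regular $Q$. The \emph{remaining eigenvalues} are the $2n-k$ eigenvalues of $Q$ left after removing those of $T_1$, with multiplicity. The assumption of \cite{CQ} on partial eigendata is
\begin{equation}\label{A}
T_1\text{ is similar to }T_1^{-\star},\text{ and no remaining eigenvalue lies in }\lambda(T_1).\tag{A}
\end{equation}
With a nonsingular $S_1\in\mathbb{S}_{T_1}$ we associate the nonsingular matrix of order $2n-k$
\begin{equation}\label{Omega}
\Omega=\begin{cases}\Delta_{n-p,\,n-q}&\text{if $\star=*$ and $S_1$ has inertia $(p,q)$},\\
\Delta_{2n-k}&\text{if }\star=\top .\end{cases}
\end{equation}
For $\star=*$, the existence of $\Omega$ includes the requirement $p,q\le n$.

\begin{Lemma}\label{lem:split}
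Under \eqref{A}, $Q$ has a standard pair $([X_1\ X_2],\diag(T_1,T_2))$. The parameter matrix of any such pair is $\diag(S_1,S_2)$ with $S_i=H(X_i,T_i)^{-1}\in\mathbb{S}_{T_i}$. The pair can be chosen so that $S_2=\Omega$.
\end{Lemma}

\begin{proof}
The companion matrix $C=\bsmat-A_1^{-\star}A_0&\ \epsilon A_1^{-\star}A_1\\-I&0\esmat$ has characteristic polynomial $\det(A_1^{-\star}Q(\lambda))$. A matrix $V$ with upper block $X$ satisfies $CV=VT$ exactly when $V=W(X,T)$ and \eqref{pair} holds. By \eqref{A}, the range of $W(X_1,T_1)$ is therefore a sum of generalized eigenspaces of $C$. A basis of the sum of the other generalized eigenspaces supplies $(X_2,T_2)$.

The $(1,2)$ block of $H=T^{\star}HT$ reads $T_1^{-\star}H_{12}=H_{12}T_2$. So $H_{12}=0$ by \eqref{A} and (F1), and $H_{21}=-\epsilon H_{12}^{\star}=0$. This proves the second claim.

By \eqref{wsw}, congruence with $\diag(I,-I)$ changes the sign of $WSW^{\star}$. Hence, for $\star=*$, the inertia of $S$ is $(n,n)$ and that of $S_2$ is $(n-p,n-q)$. For either $\star$, (F3) now gives $S_2=G\Omega G^{\star}$ with $G$ nonsingular. Replace $(X_2,T_2)$ by $(X_2G,G^{-1}T_2G)$.
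\end{proof}

\section{Solving IEP-QP($k$)}\label{sec:iep}

{\em \textbf{IEP-QP$(k)$}: Let $(X_1,T_1)\in\mathbb{C}^{n\times k}\times\mathbb{C}^{k\times k}$ be such that $W(X_1,T_1)$ has full column rank. Find a system \eqref{pal} that has $(X_1,T_1)$ as an invariant pair.}

\subsection{Case $k=2n$}

In this subsection the data are written $(X,T)$.

\begin{Theorem}\label{thm:iep2n}
Let $W(X,T)$ be nonsingular. Then IEP-QP$(2n)$ has a regular solution if and only if $\mathbb{S}_{(X,T)}$ contains a nonsingular matrix. More precisely, \eqref{a1a0} is a bijection from the nonsingular $S\in\mathbb{S}_{(X,T)}$ onto the regular solutions.
\end{Theorem}

\begin{proof}
By Theorem~\ref{thm:sp}, it suffices to show that every nonsingular $S\in\mathbb{S}_{(X,T)}$ is the parameter matrix of a regular solution. By \eqref{nonsing} we may put $A_1=\epsilon M_1^{-1}$, and then $H=S^{-1}$ by \eqref{dict}. So this time the left side of \eqref{green} vanishes, and $X^{\star}N=\epsilon N^{\star}X$. As $X$ has full row rank, $XP=I$ for some $P$. Put $A_0=-\epsilon P^{\star}N^{\star}$. Then
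\[
N=P^{\star}X^{\star}N=\epsilon P^{\star}N^{\star}X=-A_0X,
\qquad
A_0=A_0XP=-NP=\epsilon A_0^{\star}.
\]
These are \eqref{pair} and the required symmetry.
\end{proof}

We next compare different solutions. Let $S,\widetilde S\in\mathbb{S}_{(X,T)}$ be nonsingular and put $\Phi=\widetilde SS^{-1}$. Then
\begin{equation}\label{adj}
\Phi^{\star}=S^{-1}\widetilde S=S^{-1}\Phi S ,
\end{equation}
so the eigenvalues of $\Phi$ fall into classes $\{\mu_i,\mu_i^{\star}\}$, $i=1,\dots,t$, each with one or two members. Let $2n_i$ be the total algebraic multiplicity of the $i$th class and write $\zeta_n(\Phi)=(n_1,\dots,n_t)$. The proof below shows that the $n_i$ are integers.

\begin{Theorem}\label{thm:jbd}
Let $W(X,T)$ be nonsingular and $T$ nonderogatory. Let $S,\widetilde S\in\mathbb{S}_{(X,T)}$ be nonsingular, with $\zeta_n(\widetilde SS^{-1})=(n_1,\dots,n_t)$. Then there is one nonsingular matrix $K$ such that, for every nonsingular $\widehat S\in\mathbb{S}_{(X,T)}$, the solution $\widehat Q$ obtained from $\widehat S$ by \eqref{a1a0} satisfies
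\[
K^{\star}\widehat Q(\lambda)K=\diag(Q_1(\lambda),\dots,Q_t(\lambda)),
\]
where $Q_i$ is a regular system of the form \eqref{pal} and of order $n_i$.
\end{Theorem}

\begin{proof}
For every $R\in\mathbb{S}_T$ the quotient $RS^{-1}$ commutes with $T$, because
\[
T(RS^{-1})T^{-1}=(TRT^{\star})(TST^{\star})^{-1}=RS^{-1}.
\]
By \eqref{wsw}, $W\Phi W^{-1}=(W\widetilde SW^{\star})(WSW^{\star})^{-1}$ is a product of two block antidiagonal matrices, so it is block diagonal. Its first block $E$ satisfies $X\Phi=EX$. Since $\Phi$ commutes with $T$,
\begin{equation}\label{inter}
XT^{-j}\Phi=EXT^{-j}\qquad\text{for all }j .
\end{equation}
The cases $j=0,1$ give $W\Phi W^{-1}=\diag(E,E)$. Thus $E$ has $n_i$ eigenvalues in the $i$th class. Choose $K$ with $K^{-1}EK=D=\diag(E_1,\dots,E_t)$, where $E_i$ has order $n_i$ and $\lambda(E_i)\subseteq\{\mu_i,\mu_i^{\star}\}$.

Now take any $\widehat S$ as in the statement. By (F2), $\Phi$ and $\widehat SS^{-1}$ are polynomials in $T$, so they commute. With \eqref{adj} this gives $\Phi\widehat S=\widehat SS^{-1}\Phi S=\widehat S\Phi^{\star}$. By \eqref{inter}, the matrices $\widehat M_j=XT^{-j}\widehat SX^{\star}$ satisfy
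\[
E\widehat M_j=XT^{-j}\Phi\widehat SX^{\star}=XT^{-j}\widehat S(X\Phi)^{\star}=\widehat M_jE^{\star}.
\]
Hence $B_j=K^{-1}\widehat M_jK^{-\star}$ satisfies $DB_j=B_jD^{\star}$. Since $\lambda(E_a)\cap\lambda(E_b^{\star})=\emptyset$ for $a\ne b$, (F1) shows that $B_j$ is block diagonal. So are
\[
K^{\star}\widehat A_1K=\epsilon B_1^{-1}\qquad\text{and}\qquad K^{\star}\widehat A_0K=-B_1^{-1}B_2B_1^{-1}.
\]
Their diagonal blocks inherit the nonsingularity of $\widehat A_1$ and the symmetry of $\widehat A_0$.
\end{proof}

\begin{Remark}{\rm
The block diagonal form of $W\Phi W^{-1}$, with $E=\widetilde A_1^{-\star}A_1^{\star}$, appears in the proof of \cite[Lemma 3.1]{CQ}. Commutation with single Jordan blocks appears in the proof of \cite[Lemma 3.2]{CQ}. The saving comes from \eqref{inter}, which shows that the two blocks are equal and carries the commutation relation directly to the coefficient matrices.
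}\end{Remark}

Let $t_{\max}$ be the largest number of classes over all nonsingular $S,\widetilde S\in\mathbb{S}_{(X,T)}$. Let $d$ be the dimension of $\mathbb{S}_{(X,T)}$ over $\mathbb{F}$, where $\mathbb{F}=\mathbb{R}$ for $\star=*$ and $\mathbb{F}=\mathbb{C}$ for $\star=\top$. It is asserted in \cite[Theorem 3.3]{CQ} that $d/2\le t_{\max}\le d$ for every nonderogatory $T$. Example~1 below refutes the first inequality. The following corrected version is not used elsewhere.

\begin{Theorem}\label{thm:dim}
Under the hypotheses of Theorem~\ref{thm:jbd}, $t_{\max}\le d$. If all eigenvalues of $T$ are simple, then also $d/2\le t_{\max}$.
\end{Theorem}

\begin{proof}
By \eqref{adj}, \eqref{inter} and $\Phi T=T\Phi$, each $\Phi^jS$ lies in $\mathbb{S}_{(X,T)}$. These matrices are linearly independent for $0\le j<t$, since $\Phi$ has at least $t$ distinct eigenvalues. Hence $t\le d$.

Suppose that $T$ has simple eigenvalues, with eigenvectors $v_1,\dots,v_{2n}$. For $R\in\mathbb{S}_{(X,T)}$, commutation gives $RS^{-1}v_i=f_i(R)v_i$. The $\mathbb{F}$-linear maps $f_i$ determine $R$, and $f_i(S)=1$. Choose $\widetilde S$ outside the kernels of the finitely many nonzero maps among $f_i$, $f_i-f_j$ and $f_i-f_j^{\star}$. Then $\widetilde S$ is nonsingular, and $f_i(\widetilde S)$ and $f_j(\widetilde S)$ lie in the same class only if $f_i=f_j$ or $f_i=f_j^{\star}$. So one map from each class suffices to determine $R$, and $d\le2t_{\max}$.
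\end{proof}

\subsection{Case $1\le k<2n$}

Assume that $T_1$ is similar to $T_1^{-\star}$. As in \cite{CQ}, IEP-QP($k$)-A is the problem of finding a solution of IEP-QP($k$) that satisfies \eqref{A}.

Let $S_1\in\mathbb{S}_{T_1}$ be nonsingular, let $X_1S_1X_1^{\star}=Y\Delta Y^{\star}$ be any $\star$-factorization, and let $\Omega$ be given by \eqref{Omega}. For $\Psi\in\mathbb{C}^{n\times(2n-k)}$ and $\widehat T_2$ of order $2n-k$, call $(S_1,\Psi,\widehat T_2)$ \emph{admissible} if
\begin{equation}\label{adm}
\begin{gathered}
\widehat T_2\Omega\widehat T_2^{\star}=\Omega,\qquad \Psi\Omega\Psi^{\star}=-\Delta,\\
X_1T_1^{-1}S_1X_1^{\star}+Y\Psi\widehat T_2^{-1}\Omega\Psi^{\star}Y^{\star}\ \text{ is nonsingular}.
\end{gathered}
\end{equation}

\begin{Theorem}\label{thm:iepk}
Let $T_1$ be similar to $T_1^{-\star}$. For every admissible triple, formula \eqref{a1a0} with
\begin{equation}\label{xts}
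X=[X_1\ \ Y\Psi],\qquad T=\diag(T_1,\widehat T_2),\qquad S=\diag(S_1,\Omega)
\end{equation}
gives a regular solution of IEP-QP$(k)$ whose remaining eigenvalues are those of $\widehat T_2$. Every regular solution of IEP-QP$(k)$-A arises in this way. In particular, IEP-QP$(k)$-A has a regular solution if and only if there is an admissible triple with $\lambda(\widehat T_2)\cap\lambda(T_1)=\emptyset$.
\end{Theorem}

\begin{proof}
For the matrices \eqref{xts} we have $M_0=Y(\Delta+\Psi\Omega\Psi^{\star})Y^{\star}$, and $M_1$ is the last matrix in \eqref{adm}. So \eqref{adm} says exactly that $S\in\mathbb{S}_{(X,T)}$ and $M_1$ is nonsingular.

{\em Necessity.} Given a regular solution satisfying \eqref{A}, take the standard pair of Lemma~\ref{lem:split} with $S_2=\Omega$. It has the form \eqref{xts} with $\Psi=Y^{-1}X_2$ and $\widehat T_2=T_2$. Theorem~\ref{thm:sp} gives \eqref{adm} and \eqref{a1a0}.

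{\em Sufficiency.} For an admissible triple, $W$ and $S$ are nonsingular by \eqref{nonsing}. By Theorem~\ref{thm:iep2n}, \eqref{a1a0} defines a regular system with standard pair $(X,T)$. Its eigenvalues are those of $T$, and the first $k$ columns of \eqref{pair} show that it solves IEP-QP($k$).
\end{proof}

\section{Solving MUP-QP}\label{sec:mup}

{\em \textbf{MUP-QP}: Let $(X,T)=([X_1\ X_2],\diag(T_1,T_2))$ be a standard pair of a regular system $Q$, and let $\widetilde T_1$ have the same order as $T_1$. Find $\widetilde X_1$ and a regular system $\widetilde Q$ of the form \eqref{pal} with standard pair $(\widetilde X,\widetilde T)=([\widetilde X_1\ X_2],\diag(\widetilde T_1,T_2))$.}

\begin{Theorem}\label{thm:mup}
Let $T_1$ be similar to $T_1^{-\star}$, let $\lambda(T_1)\cap\lambda(T_2)=\emptyset$, and put $S_1=H(X_1,T_1)^{-1}$. For a matrix $\widetilde X_1$ and a nonsingular $\widetilde S_1\in\mathbb{S}_{\widetilde T_1}$, write
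\[
\Upsilon_j=\widetilde X_1\widetilde T_1^{-j}\widetilde S_1\widetilde X_1^{\star}-X_1T_1^{-j}S_1X_1^{\star}.
\]
Suppose that $\Upsilon_0=0$, that $\Upsilon_1=Z_1Z_2^{\star}$ with $Z_1,Z_2\in\mathbb{C}^{n\times\ell}$, and that $\Xi=I_{\ell}+\epsilon Z_2^{\star}A_1Z_1$ is nonsingular. Then MUP-QP is solved by
\begin{align*}
\widetilde A_1&=A_1-\epsilon A_1Z_1\Xi^{-1}Z_2^{\star}A_1,\\
\widetilde A_0&=(I-\epsilon A_1Z_1\Xi^{-1}Z_2^{\star})(A_0-A_1\Upsilon_2A_1)(I-\epsilon Z_1\Xi^{-1}Z_2^{\star}A_1).
\end{align*}
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:split}, the parameter matrix of $(X,T)$ is $\diag(S_1,S_2)$. Put $\widetilde S=\diag(\widetilde S_1,S_2)\in\mathbb{S}_{\widetilde T}$. Then $\widetilde M_j:=\widetilde X\widetilde T^{-j}\widetilde S\widetilde X^{\star}=M_j+\Upsilon_j$, and Theorem~\ref{thm:sp} gives
\[
\widetilde M_0=0,\qquad \epsilon\widetilde M_1=A_1^{-1}+\epsilon Z_1Z_2^{\star},\qquad
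-\widetilde M_2=A_1^{-1}(A_0-A_1\Upsilon_2A_1)A_1^{-1}.
\]
By the Sherman--Morrison--Woodbury formula, $\epsilon\widetilde M_1$ is nonsingular and its inverse is the stated $\widetilde A_1$. The stated $\widetilde A_0$ is then $-\widetilde A_1\widetilde M_2\widetilde A_1$. Apply \eqref{nonsing} and Theorem~\ref{thm:iep2n} to $(\widetilde X,\widetilde T)$ and $\widetilde S$.
\end{proof}

\section{Examples}\label{sec:ex}

\textbf{Example 1.}\quad The bound $d/2\le t_{\max}$ can fail for nonderogatory $T$. Take $\star=\top$, $\epsilon=1$ and $n\ge3$. Let $U$ be the nilpotent Jordan block of order $n$ and $F$ the reversal matrix. Then $U^{\top}=FUF$, and every $FU^j$ is symmetric. The system
\[
Q(\lambda)=F(\lambda^2I+\lambda U+I)
\]
has only the eigenvalues $\pm\imath$, and $Q(\pm\imath)=\pm\imath FU$ has a one-dimensional kernel. So $T$ is nonderogatory for any standard pair $(X,T)$ of $Q$.

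Since $XT^2=-UXT-X$ and $W$ is nonsingular, \eqref{pair} is equivalent to $A_1=A_1^{\top}$ and $A_0=A_1U$. Symmetry of $A_0$ then means that $FA_1$ commutes with $U$. By (F2), the regular solutions are exactly those with $A_1=Fg(U)$ and $A_0=A_1U$, where $g$ is a polynomial with $g(0)\ne0$. The matrices $M_1=g(U)^{-1}F$ span a space of dimension $n$, and $M_1$ depends linearly on $S$, so $d\ge n$. For any two regular solutions, however, $E=\tilde g(U)^{-1}g(U)$ has a single eigenvalue. Thus $t_{\max}=1<d/2$.

\medskip
\textbf{Example 2.}\quad The standing assumption $\lambda(\widehat T_2)\cap\lambda(T_1)=\emptyset$ cannot be left out of the last sentence of Theorem~\ref{thm:iepk}. Take $\star=\top$, $\epsilon=-1$, $n=2$, $X_1=e_1$ and $T_1=1$. With $S_1=1$ we may take $Y=I_2$, $\Delta=\diag(1,0)$ and $\Omega=I_3$. The choice
\[
\Psi=[\,e_2\ \ \imath e_1\ \ \imath e_2\,],\qquad \widehat T_2=\diag(1,-1,-1)
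\]
is admissible, the last matrix in \eqref{adm} being $2I_2$. But for every regular solution, $Q(1)$ is a singular skew-symmetric matrix of order two, hence zero. So $1$ is always a remaining eigenvalue, and \eqref{A} cannot hold.

\section{Conclusion}\label{sec:con}

The correspondence between regular palindromic systems and parameter matrices comes down to the fact that one side of \eqref{green} vanishes exactly when the other does. Under assumption \eqref{A}, the partial inverse problem and the updating problem are this correspondence applied to block diagonal data. For nonderogatory $T$, joint block diagonalization follows because the quotients of parameter matrices commute. No description of the entries of the parameter matrices is needed at any point.

\end{document}
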